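# The Price of Constraints in Logic-Based Entity Resolution: An Approximability Trichotomy for Static Matching Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

The entity resolution system ASPen⁺ can select solutions that violate as few soft rules as possible, but such solutions are expensive to compute. We determine how their approximability depends on the denial constraints. We assume static rules, whose proposed matches do not depend on earlier merges, and count violations per proposed match. Both global and local merges are allowed. The constraints may be any constant-free denial constraints whose inequalities compare only values from attributes that are never merged.

We prove that every such set of constraints falls into one of three classes, and that the class is decidable. The problem is solvable in polynomial time by minimum cuts, or it is APX-complete, or it is at least as hard as Multicut and approximable within $O(\log n)$. The central result is that a natural linear program can be rounded with constant loss unless the constraints can simulate arbitrary cannot-link pairs. Its integrality gap is therefore either $O(1)$ or $\Theta(\log n)$.

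## 1 Introduction

Entity resolution (ER) asks which references in a database denote the same thing. In the logical framework Lace (Bienvenu, Cima, and Gutiérrez-Basulto 2022), rules propose merges and denial constraints say which combinations of merges are acceptable. Its extension Lace⁺ (Bienvenu et al. 2023) merges objects globally and values locally. Xiang et al. (2025) implemented Lace⁺ in the system ASPen⁺ and introduced criteria for choosing among solutions. Minimizing rule violations gave the best accuracy on their two noisiest music datasets.

The cardinality versions of these criteria are costly. Xiang et al. show that recognizing an optimal solution is coNP-complete for some specification without inequalities, and their solver times out on the harder datasets unless it runs in parallel. This leaves open which constraints cause the difficulty, and whether near-optimal solutions can be found efficiently.

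We answer both questions for *static* rules and *admissible* constraints. With static rules the candidate matches are known in advance, as they are when a similarity join or a learned matcher produces them. Merges still interact through transitivity and through the constraints. Admissible constraints have no constants and use inequalities only on attributes that are never merged. They may join any number of tables, with self-joins and cycles.

Our contributions in this setting are (1) a decidable trichotomy for the problem of rejecting a minimum-weight set of candidate matches, and (2) a constant-factor approximation for every constraint set that cannot simulate cannot-link pairs, which includes all acyclic ones. We also show that dropping either assumption changes the outcome on very simple constraints.

**Related Work** Dedupalog (Arasu, Ré, and Suciu 2009) has constant-factor guarantees for a fragment of its language, obtained from correlation clustering on complete graphs. Particular denial constraints turn our problem into Multiway Cut (Dahlhaus et al. 1994) or Multicut (Garg, Vazirani, and Yannakakis 1996). Our logarithmic bound is a direct application of the latter paper.

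The closest precursor of our constant-factor result is due to Chekuri and Madan (2017). They approximate Multicut within a factor of 2 when the demand graph has no induced matching of a fixed size. Their conflicts are pairs given in advance, and their algorithm uses metric labelling. Our conflicts may depend on several merges in different tables, and we bound the gap of the distance relaxation itself.

Dalmau, Krokhin, and Manokaran (2018) give an algebraic condition for a bounded integrality gap in minimum constraint satisfaction over a fixed finite domain. In ER the number of entities is unbounded. Osipov and Wahlström (2023) classify the parameterized complexity of minimum constraint satisfaction over equality languages. There an instance may place its constraints freely, whereas denial constraints apply wherever they match. As Example 2 shows, adding a denial constraint can therefore make our problem easier.

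## 2 Preliminaries

**Databases** Each position of a relation holds either *objects* or *values*. Tuple identifiers are left implicit. A *cell* is a value position of a particular fact. The schema declares each value position to be *mergeable* or *fixed*, and cells at fixed positions are never merged. For the lower bounds, we assume that the schema has two auxiliary unary relations that no constraint mentions, one with an object position and one with a mergeable position.

**Constraints** A *denial constraint* (DC) has the form $\forall\vec x.\neg\varphi(\vec x)$, where the *body* $\varphi$ is a conjunction of relational atoms and inequalities. It is *admissible* if it has no constants and every variable in an inequality also occurs at a fixed position. This covers the constant-free DCs without inequalities, as in the restricted setting of Xiang et al., and the functional dependencies whose right-hand side is fixed.

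**Cut problems** Multicut asks for a minimum-weight set of edges of a graph whose removal separates each of some given *demand* pairs. We use the following results.

- From edge lengths that put every demand pair at distance at least 1, one can compute a multicut whose weight is $O(\log n)$ times the weighted total length. On some instances a factor $\Omega(\log n)$ is necessary (Garg, Vazirani, and Yannakakis 1996).
- Multiway Cut with three terminals is APX-hard (Dahlhaus et al. 1994), as is Max-Cut (Papadimitriou and Yannakakis 1991).
- Under the Unique Games Conjecture, approximating Multicut within any constant is NP-hard (Chawla et al. 2006).

A recent preprint (OpenAI 2026) proves unconditionally that approximating Min-UnCut within any constant is NP-hard. This carries over to Multicut by the standard reduction, which takes the bipartite double cover and separates the two copies of each vertex.

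## 3 Lace⁺ Entity Resolution with Static Rules

### 3.1 ER Specifications and Solutions

Let $E$ and $V$ be equivalence relations on the objects and on the mergeable cells of a database $D$. The *extended database* $D_{E,V}$ replaces each object by its class, and the value in each cell by the set of values in that cell's class. A body holds in $D_{E,V}$ if its atoms can be matched to facts so that the sets at the occurrences of each variable have a nonempty intersection. For an inequality $z\neq z'$, the intersections for $z$ and $z'$ must also be disjoint (Bienvenu et al. 2023).

A rule is *static* if each object or mergeable position in its body holds a variable that occurs nowhere else in the body. The pairs that it selects from the facts are then independent of $E$ and $V$. A specification with static rules thus amounts to a list of candidates and a set of DCs.

**Definition 1.** Let $\Delta$ be a finite set of DCs. An instance of $\mathrm{MinViol}(\Delta)$ consists of a database $D$ and a set of *candidates*. Each candidate is a pair of objects or of mergeable cells, with a weight in $\mathbb N\cup\{\infty\}$. A *solution* is a pair $\langle E,V\rangle$ with $D_{E,V}\models\Delta$ that is generated by a set of candidates including all those of weight $\infty$. Its *cost*, to be minimized, is the total weight of the candidates outside $E\cup V$.

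Weight $\infty$ represents hard rules. Taking the number of soft rules that propose a pair as its weight gives the criterion $\mathsf{minVC}$, and unit weights give $\mathsf{minAC}$. We count as the ASP encoding of ASPen⁺ does, once for each pair selected from the facts. For objects, the declarative definition of active pairs also counts the other pairs between the same two classes. Our results do not concern that variant. Throughout, $\Delta$ is fixed, so we study data complexity.

### 3.2 A Uniform View of Global and Local Merges

A *structure* is a finite set of facts over *vertices* and *values*, possibly with isolated elements. Vertices have one of two sorts, object or cell. We turn a database $D$ into a structure $\hat D$ by replacing each mergeable position by two arguments: the cell, as a vertex, and its value. Only vertices of the same sort may be merged, and all partitions below respect sorts. We write $A/\pi$ for the quotient of $A$ by a partition $\pi$, and $A/(u{=}v)$ for the result of one merge.

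**Lemma 1.** *From an admissible $\Delta$ one can compute finitely many conjunctive queries, with inequalities only between values, such that $D_{E,V}\not\models\Delta$ iff $\hat D/(E\cup V)$ satisfies one of them. Call a structure* consistent *if it satisfies none. Then $\mathrm{MinViol}(\Delta)$ is equivalent, with the same costs, to the following problem: given a structure $A$ and weighted pairs of vertices, find a partition $\pi$ with $A/\pi$ consistent that cuts the least weight.*

We work with this form of the problem, and $n$ denotes the number of vertices. Let $m\ge1$ bound the number of atoms in the queries, and let $q$ be $m$ times the largest arity of a relation in $\hat D$.

The *distance LP* minimizes $\sum w(u,v)\,d(u,v)$ over pseudometrics $d$ on the vertices with values in $[0,1]$. It requires
$$\sum_{(u,v)\in S}d(u,v)\ge 1$$
for every set $S$ of at most $q$ pairs whose merging makes the structure inconsistent. It is a relaxation of polynomial size.

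## 4 Approximating Optimal Solutions

### 4.1 Three Obstructions

Let $Z$ be a set of values of a structure $C$. *Copies of $C$ over $Z$* are copies $C_1,\dots,C_k$ that share the values in $Z$ and are otherwise disjoint. Given distinguished vertices $a,b$ of $C$, their copies $a_i,b_i$ are the *ends*. An equivalence relation $\sim$ on the ends is *loop-free* if $a_i\not\sim b_i$ for all $i$.

**Definition 2.** In each item, the distinguished vertices are distinct and have the same sort.

- A *triangle* is a consistent structure with three vertices such that merging any two makes it inconsistent.
- A *switch* is a tuple $(C,o,a,b,Z)$ with $C/(o{=}a{=}b)$ inconsistent and the following property. Take any number of copies over $Z$ and choose one end in each. Merge the chosen ends and all $o_i$ into one vertex, and the other ends into a second. The result is always consistent.
- A *separator* is a tuple $(C,a,b,Z)$ such that $C/(a{=}b)$ is inconsistent, while $(C_1\cup\dots\cup C_k)/{\sim}$ is consistent for any number of copies over $Z$ and every loop-free $\sim$.

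A separator forbids one merge and has no other effect, so it simulates a cannot-link pair. Adding an isolated vertex $o$ turns it into a switch.

### 4.2 The Trichotomy

**Theorem 1.** *For every finite set $\Delta$ of admissible DCs, exactly one of the following holds, and it is decidable which.*

1. *$\Delta$ has no triangle and no switch. Then $\mathrm{MinViol}(\Delta)$ is solvable in polynomial time.*
2. *$\Delta$ has a triangle or a switch, but no separator. Then $\mathrm{MinViol}(\Delta)$ is APX-complete.*
3. *$\Delta$ has a separator. Then Multicut reduces to $\mathrm{MinViol}(\Delta)$ with costs preserved, and $\mathrm{MinViol}(\Delta)$ is approximable within $O(\log n)$.*

*The integrality gap of the distance LP is $O(1)$ in cases 1 and 2, and $\Theta(\log n)$ in case 3.*

*Proof sketch.* The main task is to round the LP when there is no separator. For a constant number of rounds, we label each vertex by a summary of the potential violations within a random distance of it. We then merge vertices with equal labels, however far apart they are. If a violation survived, it could be unfolded into large tree-shaped structures that need only short merges and are therefore consistent. We show that, without a separator, such unfoldings can be folded back without losing consistency, which is a contradiction.

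In case 1, an optimal partition needs only two classes per sort. After guessing constantly many values, what remains is a minimum cut problem. The full proof is in Appendix A. ∎

Suppose P ≠ NP. Given either the Unique Games Conjecture or the preprint cited in Section 2, Theorem 1 shows that $\mathrm{MinViol}(\Delta)$ has a constant-factor approximation if and only if the admissible set $\Delta$ has no separator.

### 4.3 Acyclic Constraints

The *incidence graph* of a body has a node for each relational atom and each variable, and an edge for each occurrence of a variable in an atom. A DC is *acyclic* if this multigraph is a forest. Inequalities are ignored. The next result parallels the role of trees in finite homomorphism dualities (Nešetřil and Tardif 2000).

**Theorem 2.** *A finite set of acyclic admissible DCs has no separator. Conversely, if an admissible $\Delta$ uses only object positions and has no separator, then it is equivalent to a set of acyclic DCs.*

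**Example 1.** The DC $\neg(\mathrm{Person}(x)\wedge\mathrm{Company}(x))$ is in case 1. The key $\neg(\mathrm{Born}(x,v)\wedge\mathrm{Born}(x,v')\wedge v\ne v')$, with fixed dates, is acyclic and has a triangle, so it is in case 2. The DC $\neg(\mathrm{Wrote}(x,y)\wedge\mathrm{Reviewed}(x,y))$ over objects is in case 3.

**Example 2.** The DC $\neg(\mathrm{Born}(x,v)\wedge\mathrm{Hired}(x,v))$, with fixed dates, has the separator $\{\mathrm{Born}(a,v),\mathrm{Hired}(b,v)\}$ with $Z=\emptyset$. Now add the key of Example 1. In any separator, one end, say $a$, would have a birth date $v$ that clashes with a fact about $b$. If $v\notin Z$, then merging $a_1$ with $a_2$ is inconsistent. If $v\in Z$, then merging $a_1$ with $b_2$ is inconsistent. So adding the key moves the problem from case 3 to case 2.

### 4.4 The Role of the Assumptions

**Proposition 1.**

*(a) With the first DC of Example 1 and one recursive hard rule, minimizing the number of rejected candidates is NP-hard to approximate within $2^{\log^{1-\epsilon}n}$, for every $\epsilon>0$.*

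*(b) If dates are mergeable, then $\mathrm{MinViol}$ for the key of Example 1 is equivalent to Multicut.*

*Proof.* (a) The stated hardness holds for finding a satisfying assignment of a monotone formula with the fewest true variables (Dinur and Safra 2004). Represent each variable and each binary gate by a fresh pair of objects, where "merged" means "false". The pairs of the variables are the candidates. The hard rule $G(u,u,v,v,x,y)\Rightarrow\mathsf{EqO}(x,y)$ propagates falsity, using one $G$-fact for a disjunction and two for a conjunction. Mark one output object as a person and the other as a company. The rejected sets of solutions are then exactly the satisfying assignments.

(b) Merging date cells never creates a violation, so all cell candidates can be accepted. It remains to separate the objects that have disjoint date sets, which is a Multicut instance. Conversely, give each vertex of a Multicut instance one $\mathrm{Born}$-fact with a fresh date. For each non-demand pair, add a further fresh value to both date sets, using auxiliary cells and candidates of weight $\infty$. Exactly the demand pairs then have disjoint sets. ∎

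## 5 Conclusions

For static rules and admissible constraints, three finite obstructions determine how hard it is to minimize violations. In particular, simulating cannot-link pairs is the only way for such constraints to defeat the distance LP. The constants in our algorithms are computable but very large, so practical use will require bounds tailored to common constraints. A classification for recursive rules, or for inequalities on mergeable attributes, remains open.

## A Proofs of Sections 3 and 4

### A.1 Notation and Preliminary Results

*Proof of Lemma 1.* In a body, replace each occurrence of a variable $z$ at a mergeable position by a fresh cell variable $u$ and a fresh value variable. Add an atom that has $(u,z)$ at some mergeable position and fresh variables elsewhere. Form one query for each choice of these atoms. An added atom says that $z$ belongs to the value set of $u$. A variable in an inequality also occurs at a fixed position, so its intersection is a singleton and disjointness is ordinary inequality. This proves the first claim.

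Refining a partition to the one generated by its uncut candidates preserves consistency and cost. So $\mathrm{MinViol}(\Delta)$ reduces to the problem on structures.

Conversely, given a structure, create a database fact for each of its facts. Join the cells that stand for the same vertex by candidates of weight $\infty$. Put each isolated vertex in an auxiliary fact, with a fresh value if it is a cell. This creates no violation. Indeed, if a variable takes such a fresh value, then all its occurrences lie in one class of cells, and it can take the value of one of those cells instead. ∎

We merge all pairs of weight $\infty$ at the outset. If the result is inconsistent, there is no solution. So we assume a consistent input structure, written $D$, and finite weights.

We write $\mathrm{val}(A)$ for the values of $A$. A *morphism* is a sort-preserving homomorphism that is injective on values. Two facts are used throughout:

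- If $A$ is inconsistent and has a morphism to $B$, then $B$ is inconsistent.
- Every inconsistent structure contains an inconsistent set of at most $m$ facts, and these have at most $q$ elements.

**Lemma 2.** *Let $d$ be feasible for the distance LP. If every class of $\pi$ has diameter less than $1/q$, then $D/\pi$ is consistent.*

*Proof.* A violation comes from at most $m$ facts of $D$. The restriction of $\pi$ to their vertices is generated by at most $q$ pairs, of total length less than 1. This contradicts feasibility. ∎

A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, its *kernel*. More than $q!N^q$ sets of size at most $q$ always contain a sunflower with $N+1$ members (Erdős and Rado 1960).

Fix $N\ge2$. For a family $F$ of sets of size at most $q$, let $F^*$ be the least family that contains $F$ and the kernel of each of its own sunflowers with $N$ members. This kind of closure is borrowed from Razborov (1985).

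**Lemma 3.**

*(a) If $K\in F^*$ and $|U|<N$, then some $S\in F$ has $K\subseteq S$ and $(S\setminus K)\cap U=\emptyset$.*

*(b) As $F$ grows, the set of minimal members of $F^*$ changes at most $q!N^q$ times.*

*Proof.* (a) Use induction on the derivation of $K$. If $K\in F$, take $S=K$. Otherwise some member $K'$ of the sunflower that produced $K$ has $(K'\setminus K)\cap U=\emptyset$. Apply the hypothesis to $K'$.

(b) At each change, pick a new member that contains no old member. Suppose $N+1$ picked sets formed a sunflower. The first $N$ would put the kernel in $F^*$ before the last was picked. But the last contains the kernel, a contradiction. ∎

### A.2 Folding Trees

In a *labelled structure*, each vertex $u$ has a *type* and a tuple $Z(u)$ of distinct values. The type determines the sort of $u$ and the length of $Z(u)$. We also treat $Z(u)$ as a set, and put $\Lambda(u)=\{u\}\cup Z(u)$. Distinct vertices with the same type and tuple are *twins*.

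A *tree over* a family of labelled structures is a finite tree whose nodes are disjoint copies of members of the family. Each edge names a vertex $u$ in one endpoint and a vertex $u'$ of the same type in the other. The tree denotes the structure obtained by identifying, for every edge, $u$ with $u'$ and $Z(u)$ with $Z(u')$ entry by entry. Each node embeds in this structure, and the nodes containing a given element form a subtree.

A family, or a single structure, is *robust* if all trees over it are consistent. A tree over a robust structure is robust, by substitution. If a structure becomes robust after merging twins or adding elements and facts, then it was already robust, since these operations induce morphisms on trees.

**Proposition 2.** *Suppose $\Delta$ has no separator. If $P$ is robust and $a,b$ are twins in $P$, then $P'=P/(a{=}b)$ is robust.*

*Proof.* A *link* of $P$ is the set of elements of a fact, or a set $\Lambda(u)$. Consider paths from $a$ to $b$ that avoid $Z(a)$ and whose consecutive elements lie in a common link. Let $\ell\in\{1,2,\dots,\infty\}$ be their least length. We use downward induction on $\min(\ell,m+1)$, for all $P,a,b$ at once.

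**Base case: $\ell>m$.** Suppose some tree over $\{P,P'\}$ is inconsistent, and take one with the fewest $P'$-nodes. It has a $P'$-node $\nu$, since $P$ is robust. Fix an inconsistent set $W$ of at most $m$ facts and assign each fact to a node containing it. Delete the branches at $\nu$ that have no assigned fact.

For each fact assigned to $\nu$, select the link of a preimage in $P$. For each remaining branch, select $\Lambda(u)$ for a preimage $u$ of its attachment vertex. At most $m$ links are selected. Let $S$ be the set of elements reachable from $b$ along selected links while avoiding $Z(a)$. Then $a\notin S$. Outside $Z(a)$, each selected link lies within $S$ or is disjoint from $S$.

Replace $\nu$ by two copies of $P$, with $a$ in the first glued to $b$ in the second. Move the facts and branches whose links meet $S$ to the second copy, and the others to the first. The new tree contains a copy of $W$ and has fewer $P'$-nodes, a contradiction.

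**Inductive step: loop-free gluings are robust.** Let $\ell\le m$. For copies of $P$ over $Z(a)$ and a loop-free $\sim$, write $P^\sim$ for the quotient of their union. The union itself is robust, because merging all $a_i$ makes it a tree over $P$.

We reach $P^\sim$ by merging two classes of ends at a time. No copy has one end in each of the two classes. A path that avoids $Z(a)$ can change copies only at ends, so a path between the two classes crosses a copy from end to end at least twice. Its length is at least $2\ell>\ell$, and the induction hypothesis applies.

Thus each $P^\sim$ is robust. So is the family $\mathcal F$ of all $P^\sim$, since any finitely many members embed in a single one.

**A measure on trees.** It suffices to show that $\mathcal F\cup\{P'\}$ is robust. In a tree over this family, the *tiles* are the $P'$-nodes and the copies of $P$ that make up the other nodes. A vertex is *closed* if it is the merged vertex of some $P'$-node.

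For distinct closed vertices $u,v$, let $I=Z(u)\cap Z(v)$. Let $\delta(u,v)\ge1$ be the least length, possibly infinite, of a path from $\Lambda(u)\setminus I$ to $\Lambda(v)\setminus I$ that avoids $I$ and whose consecutive elements share a tile. Order the possible pairs
$$\bigl(|I|,\ \min(\delta(u,v),m+2)\bigr)$$
by decreasing first entry and then by increasing second entry. Number them $1,\dots,L$, and let $\rho(u,v)$ be the number of the pair of $u,v$.

Let $\mathcal X_0$ consist of the singletons of closed vertices. For $t=1,\dots,L$, join two members of $\mathcal X_{t-1}$ if they contain vertices $v,v'$, respectively, with $\rho(v,v')\le t$. Let $s_t$ be the largest number of members in a connected component. Let $\mathcal X_t$ contain, for each component of that size, the union of its members. Then vertices in distinct members of $\mathcal X_{t-1}$ have $\rho\ge t$, and $\mathcal X_L$ has a single member. The *signature* of the tree is $(s_1,\dots,s_L)$.

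Trees without closed vertices are consistent. Suppose an inconsistent tree exists, and choose one, $T$, with lexicographically least signature. We extract a separator from it.

**Opening a vertex.** Choose $u$ in the single member of $\mathcal X_L$. Then $u$ lies in a member of every $\mathcal X_t$. Let $W$ be an inconsistent set of at most $m$ facts of $T$. Let $U$ be the set of elements reachable from $u$ along facts of $W$ while avoiding $Z(u)$. The nodes that meet $U$ form a subtree $T_U$.

Restore $a$ and $b$ in every $P'$-node whose merged vertex is $u$. Identify all the restored copies of $b$ with each other. Identify all the restored copies of $a$ with each other and with the occurrences of $u$ in other nodes. This gives a structure $O$ with $O/(a{=}b)=T$. Let $C\subseteq O$ consist of $a$, $b$ and a preimage of each fact of $W$. Put $Z=\mathrm{val}(C)\setminus U$. Then $C/(a{=}b)$ is inconsistent.

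Fix $k$ and a loop-free $\sim$. Take a copy $O_1$ of $O$, and copies $O_2,\dots,O_k$ of the part of $O$ that comes from $T_U$. Let them share exactly $Z(u)$, and merge their ends according to $\sim$. Call the result $T'$.

The structure $T'$ is again a tree over $\mathcal F\cup\{P'\}$. To see this, delete the edges of $T$ that name $u$. This leaves branches that pairwise share only $\Lambda(u)$, each with exactly one node containing $u$. In $T'$, all the opened nodes together form one member of $\mathcal F$, which inherits their remaining edges. The other branches attach to it at the vertices $a_i$.

For copies $C_i$ of $C$ over $Z$, there is a morphism from $(C_1\cup\dots\cup C_k)/{\sim}$ to $T'$. It sends the elements of $C_i$ that come from $U$ to $O_i$, and all other elements to $O_1$. It preserves facts because a fact of $W$ that meets $U$ lies within $U\cup Z(u)$ and belongs to $T_U$. So if $T'$ is always consistent, then $(C,a,b,Z)$ is a separator.

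**Distances in $T'$.** Each closed vertex of $T'$ is a copy $v_i\in O_i$ of a closed vertex $v\neq u$ of $T$. If $i\ge2$, then a $P'$-node of $v$ meets $U$, so $\delta(u,v)\le m+1$. Using primes for the quantities of $T'$, we claim:

- (i) $\rho'(v_i,w_i)\ge\rho(v,w)$ for $v\ne w$;
- (ii) $\rho'(v_i,w_j)>\min(\rho(u,v),\rho(u,w))$ for $i\neq j$, where $v=w$ is allowed.

For (i), the two intersections have the same size. A path can leave $O_i$ and return only through elements that project into $\Lambda(u)$. As $\Lambda(u)$ lies in one tile of $T$, each such excursion can be replaced by one step. Hence $\delta'(v_i,w_i)\ge\delta(v,w)$.

For (ii), the intersection of $Z(v_i)$ and $Z(w_j)$ is $I=Z(v)\cap Z(u)\cap Z(w)$. If $I$ is smaller than $Z(u)\cap Z(v)$ or than $Z(u)\cap Z(w)$, we are done. Otherwise all three sets are equal. Every path counted by $\delta'(v_i,w_j)$ then passes through an element that projects into $\Lambda(u)\setminus I$. Its parts before the first and after the last such element give
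$$\delta'(v_i,w_j)\ge\delta(u,v)+\delta(u,w).$$
One of $i,j$ is at least 2, so one summand is at most $m+1$. Then $\min(\delta'(v_i,w_j),m+2)$ exceeds that summand, which proves (ii).

**$T'$ is consistent.** Suppose not. Then its signature is at least that of $T$. We show by induction on $t$ that the signatures agree up to position $t$, and that each member of $\mathcal X'_t$ is a copy, inside one $O_i$, of a member of $\mathcal X_t$ that avoids $u$. This holds for $t=0$.

Assume it for $t-1$. If $v_i$ lies in a member of $\mathcal X'_{t-1}$, then $u$ and $v$ lie in distinct members of $\mathcal X_{t-1}$, so $\rho(u,v)\ge t$. By (ii), members in different copies are not joined at stage $t$. By (i), members joined within one copy are also joined in $T$. So each component for $T'$ projects injectively into a component for $T$, and its image omits the member containing $u$.

Thus $s'_t\le s_t$, and minimality of the signature forces equality. A component of size $s_t$ for $T'$ then projects onto an entire component of size $s_t$, which must avoid $u$. This completes the induction.

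For $t=L$ the conclusion is false, because the only member of $\mathcal X_L$ contains $u$. So $T'$ is consistent and $(C,a,b,Z)$ is a separator, contrary to the hypothesis. ∎

### A.3 Rounding the Distance LP

**Proposition 3.** *If $\Delta$ has no separator, then any feasible $d$ can be rounded in polynomial time to a consistent partition whose cost is at most a constant times that of $d$.*

*Proof.* **Constants.** A *pattern* is a pair $(P,\equiv)$, where $P$ has at most $m$ facts and no isolated elements, and $P/{\equiv}$ is inconsistent. We keep one pattern from each of the finitely many isomorphism classes.

Choose a set $Z_x\subseteq\mathrm{val}(P)$ for each class $x$ of $\equiv$. Give each vertex in $x$ the type $x$ and the tuple $Z_x$, in some fixed order. By repeated use of Proposition 2, this labelled structure is not robust. Hence there is a computable $s$ such that, for every pattern and every such choice, some tree over $P$ with at most $s$ nodes is inconsistent. Put
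$$h=(q+1)s,\qquad R=h^{q^2+1},\qquad \varepsilon=\frac1{qh},\qquad N=q^2h+1.$$

An *occurrence* of a pattern is a morphism $e:P\to D$. It is *bad* for a partition $\pi$ if $e(a)$ and $e(b)$ lie in one class whenever $a\equiv b$. If $D/\pi$ is inconsistent, then some occurrence is bad for $\pi$. The *graph* of $e$ is $\{(z,e(z)):z\in\mathrm{val}(P)\}$.

**The algorithm.** We construct successively finer partitions $\pi_0,\dots,\pi_R$, and give a *shape* $\sigma_r(e)$ to each occurrence that is bad for $\pi_r$. The partition $\pi_0$ has one class per sort, and $\sigma_0(e)$ is the pattern of $e$. Round $r\ge1$ has four steps.

1. Choose $\theta_r$ uniformly from $[0,\varepsilon]$.
2. For each vertex $v$ of $D$, each shape $\sigma$ of round $r-1$ and each vertex $a$ of its pattern, form a family $F(v,\sigma,a)$. It consists of the graphs of the occurrences $e$ that are bad for $\pi_{r-1}$ and have $\sigma_{r-1}(e)=\sigma$ and $d(v,e(a))\le\theta_r$.
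3. Label $v$ by the sets of minimal members of $F(v,\sigma,a)^*$, indexed by $(\sigma,a)$. Split the classes of $\pi_{r-1}$ by label to obtain $\pi_r$.
4. For each $e$ bad for $\pi_r$ and each $a$, choose a minimal member of $F(e(a),\sigma_{r-1}(e),a)^*$ contained in the graph of $e$. One exists because this graph belongs to the family. Let $Z^r_a(e)\subseteq\mathrm{val}(P)$ be its domain. Define $\sigma_r(e)$ as $\sigma_{r-1}(e)$ together with the tuple $(Z^r_a(e))_a$.

The output is $\pi_R$. The number of shapes is bounded by a constant, and each round takes polynomial time.

**Cost.** Fix the earlier rounds, a pair $(\sigma,a)$, and vertices $u,v$ at distance $\eta$. The family of $u$ at radius $\theta$ lies between the families of $v$ at radii $\theta-\eta$ and $\theta+\eta$. So the minimal members for $u$ and $v$ differ only if those for $v$ change between these two radii. By Lemma 3(b), this has probability at most $2q!N^q\eta/\varepsilon$.

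Summing over rounds and pairs $(\sigma,a)$ shows that a candidate $(u,v)$ is cut with probability $O(d(u,v))$. Each $\theta_r$ has only $O(n^2)$ essentially different values and $R$ is constant. So we can try all outcomes and return the cheapest.

**Consistency.** Suppose an occurrence $e_0$ of $(P,\equiv)$ is bad for $\pi_R$, and write $Z^r_a=Z^r_a(e_0)$. Call $e$ *$r$-like* if it is bad for $\pi_r$ and $\sigma_r(e)=\sigma_r(e_0)$. It is then also $r'$-like for every $r'\le r$. The following step is always available.

> *Exchange.* Let $e$ be $r$-like with $r\ge1$, let $a\equiv b$, and let $Y$ be a set of at most $qh$ values. Then some $(r-1)$-like $e'$ has $d(e(b),e'(a))\le\varepsilon$, agrees with $e$ on $Z^r_a$, and maps all other values of $P$ outside $Y$.

Indeed, $e(a)$ and $e(b)$ have the same label in round $r$. So the restriction of $e$ to $Z^r_a$ belongs to $F(e(b),\sigma_{r-1}(e),a)^*$. Now apply Lemma 3(a) with $U=\mathrm{val}(P)\times Y$.

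For an interval $J$ of rounds and a class $x$ of $\equiv$, put
$$Z_x(J)=\bigcap_{r\in J,\ a\in x}Z^r_a.$$
Start with $J=[1,R]$ and divide it into $h$ equal subintervals. If some subinterval has a strictly larger $Z_x$ for some $x$, replace $J$ by that subinterval and repeat. This happens at most $q^2$ times, since $\sum_x|Z_x(J)|\le q^2$. We end with $h$ disjoint nonempty subintervals that all give the same sets $Z_x$.

For these sets, take an inconsistent tree $T$ over $P$ with at most $s$ nodes. We assign occurrences to its nodes from the root down, starting with $e_0$. Along each branch, every exchange uses a round from a new subinterval, in decreasing order. The set $Y$ always consists of all values used so far anywhere in the construction.

Suppose an edge glues the vertex $b$ of a parent to the vertex $a$ of a child, both in class $x$. Start at $b$ in the occurrence of the parent. For each $z\in\mathrm{val}(P)\setminus Z_x$ in turn, the next subinterval has a round $r$ and a vertex $a'\in x$ with $z\notin Z^r_{a'}$. Exchange in that round, moving from the current vertex to $a'$. Finish with one more exchange that moves to $a$, and assign the resulting occurrence to the child.

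This takes at most $q+1$ exchanges per edge. So the subintervals suffice, and $|Y|\le qh$ throughout. Each exchange preserves the images of $Z_x$, and every other value is replaced at least once. Hence the child agrees with its parent on $Z_x$, and its other values occur in no earlier node. The images of the two glued vertices are at distance at most $(q+1)\varepsilon$.

Merge these two images for every edge of $T$. This gives a partition $\pi$ and a morphism $T\to D/\pi$, so $D/\pi$ is inconsistent. But the classes of $\pi$ have diameter at most $(s-1)(q+1)\varepsilon<1/q$, which contradicts Lemma 2. ∎

### A.4 The Polynomial Case

**Proposition 4.** *If $\Delta$ has no triangle and no switch, then $\mathrm{MinViol}(\Delta)$ can be solved by polynomially many minimum cut computations.*

*Proof.* Take an optimal partition with the fewest classes. Merging any two classes of one sort makes it inconsistent. As there is no triangle, each sort has at most two classes. We guess the sorts with a single class and merge their vertices in advance.

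From now on, colourings are maps to $\{0,1\}$ on the vertices of the sorts with two classes. Each such sort gets two *terminals*, $0$ and $1$. We write $A^g$ for $A$ with each vertex coloured by $g$ replaced by its terminal. Let $f$ be a colouring that describes the optimum. Below, $A$ ranges over the sets of at most $m$ facts of $D$.

**The guess.** For each sort with terminals, fix at most $m$ facts of $D^f$ that become inconsistent when its terminals are merged. Let $Y_0$ be the set of their values. Put $N=mq+1$. We define $Y_1\subseteq\dots\subseteq Y_{q+1}$ as follows.

The *$j$-kind* of $A^g$ is its isomorphism class under renamings of the values outside $Y_j$. A $j$-kind is *plentiful* if $D^f$ contains $N$ sets of that kind, not necessarily distinct, that pairwise share no value outside $Y_j$. For each $j$-kind that is not plentiful, take a maximal family of such sets. Add the values of all these families to $Y_j$ to obtain $Y_{j+1}$. Every $Y_j$ has constant size.

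For each $A$, let $j\le q$ be least such that $A$ has no value in $Y_{j+1}\setminus Y_j$. It exists because $A$ has at most $q$ values. Put $Z_A=\mathrm{val}(A)\cap Y_j$, and let $G_A$ be the set of colourings $g$ of $A$ for which $A^g$ has a plentiful $j$-kind.

The restriction of $f$ to $A$ belongs to $G_A$. This is immediate if $\mathrm{val}(A)\subseteq Y_j$. Otherwise, if its kind were not plentiful, maximality of the chosen family would give $A$ a value in $Y_{j+1}\setminus Y_j$.

The algorithm tries all polynomially many choices of the sets $Y_j$ and of the plentiful kinds. For each $A$, it imposes every condition of the form $g(u)=\alpha$ or $g(u)\le g(v)$ that holds throughout $G_A$. A minimum cut gives a cheapest colouring of $D$ under these conditions, if they are satisfiable. The algorithm returns the cheapest consistent colouring found.

For the correct guess, $f$ meets the conditions. It remains to show that, for a suitable naming of the colours, every colouring that meets them is consistent.

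**Saturation.** A *petal* for $(A,g)$ is a copy of $A^g$ in which the values outside $Z_A$ are fresh. Any union of petals with $g\in G_A$ is consistent. Indeed, any $m$ of them have a morphism to $D^f$. It fixes the sets $Z_A$, and for each petal in turn it uses one of the $N$ available sets whose private values avoid the at most $mq$ values already taken.

For the analysis, choose multiplicities $\mu(A,g)\in\{0,\dots,m\}$ with $\mu(A,g)=m$ for all $g\in G_A$. Choose them maximal such that the union $B$ of $\mu(A,g)$ petals for every $(A,g)$ is consistent. Put $H_A=\{g:\mu(A,g)=m\}$, so that $G_A\subseteq H_A$. Then:

- (a) Adding any number of petals with $g\in H_A$ keeps $B$ consistent, since a violation involves at most $m$ petals.
- (b) Adding one petal with $g\notin H_A$ makes $B$ inconsistent, by maximality.
- (c) In a consistent structure containing $B$, each vertex of a sort with terminals can be merged with one of them consistently.

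For (c), note that $B$ contains the facts that defined $Y_0$. So the two terminals cannot be merged, and a failure of (c) would be a triangle.

**Excluding switches.** A *nogood* of $A$ is a minimal partial colouring with no extension in $H_A$. Take two entries $a\mapsto\alpha$ and $b\mapsto\beta$ of a nogood. Form a copy $K$ of $A$ in which the values outside $Z_A$ and the vertices of sorts with terminals are fresh. Then replace the vertices of the other entries of the nogood by their terminals.

By (b) and (c), colouring $(a,b)$ with $(\alpha,\beta)$ makes $B\cup K$ inconsistent. By minimality of the nogood, each of $(\alpha,1-\beta)$ and $(1-\alpha,\beta)$ extends to a colouring of $K$ that gives a petal from $H_A$.

Suppose $a$ and $b$ have the same sort and $\alpha=\beta$. Then $B\cup K$ is a switch, with ends $a,b$, with the terminal $\alpha$ as $o$, and with $Z=\mathrm{val}(B)$. To check the consistency requirement, map all copies of $B$ onto $B$, the chosen ends to $\alpha$ and the other ends to $1-\alpha$. Extend these colourings and apply (a). So two entries of the same sort always have different colours.

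Now suppose one pair of entries of different sorts has equal colours, and another such pair has different colours. We can write these pairs as $(a\mapsto\alpha,\ b\mapsto\beta)$ and $(a'\mapsto\alpha,\ b'\mapsto1-\beta)$, with $a$ and $a'$ of the same sort. Take their structures $K$ and $K'$, and identify $b$ with $b'$ in $B\cup K\cup K'$.

Merging both $a$ and $a'$ with the terminal $\alpha$ is inconsistent by (c), because neither colour is then possible for $b$. On the other hand, $(a,a')=(\alpha,1-\alpha)$ is possible with $b=1-\beta$, and $(a,a')=(1-\alpha,\alpha)$ is possible with $b=\beta$. As before, this gives a switch, now with ends $a,a'$.

So, after exchanging the colours of one sort if necessary, any two entries of a nogood have different colours. Every nogood is then a single entry or a pair $\{u\mapsto1,v\mapsto0\}$. Its negation holds throughout $G_A$, so the algorithm imposes it. Any colouring $g$ that meets the conditions therefore restricts to a member of $H_A$ on every $A$. Thus every $A^g$ is consistent, and so is $D^g$. ∎

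### A.5 Proofs of the Theorems

*Proof of Theorem 1.* The cases are exhaustive. They are exclusive because a separator yields a switch.

**Decidability.** A triangle remains one when cut down to the at most $3m$ facts that witness its three conflicts. A switch or separator remains one when cut down to the at most $m$ facts that witness its required inconsistency. A violation meets at most $m$ copies, so it suffices to test $k\le m$ in Definition 2. All three searches are therefore finite.

**Upper bounds.** Propositions 3 and 4 cover cases 1 and 2. For arbitrary admissible $\Delta$, solve the distance LP and take the pairs with $d(u,v)\ge1/q$ as demands. Rounding the lengths $q\cdot d$ gives a multicut of the candidate graph whose cost is $O(\log n)$ times the LP value. Its components form a consistent partition by Lemma 2.

**Lower bound for a triangle.** Given a three-terminal Multiway Cut instance, identify its terminals with the three vertices of the triangle. Add its other vertices as isolated vertices, and its edges as candidates. A set of accepted candidates gives a consistent quotient exactly when it leaves the terminals pairwise separated.

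**Lower bound for a switch.** Take a Max-Cut instance with $M$ edges. For each vertex $u$, take a copy $C_u$ over $Z$, and identify all $o_u$ into one vertex $o$. Add candidates $(o,a_u)$ and $(o,b_u)$ of weight $\deg(u)$. For each edge $uv$, in one fixed orientation, add $(a_u,b_v)$ with weight 1.

Given a vertex set $S$, choose $a_u$ for $u\in S$ and $b_u$ for $u\notin S$. The resulting partition is consistent and costs $3M-\mathrm{cut}(S)$.

Conversely, in a consistent partition the class $X$ of $o$ contains at most one end of each copy. The cost is at least the weight leaving $X$. If $X$ contains neither $a_u$ nor $b_u$, adding $a_u$ saves $\deg(u)$ and adds at most $\deg(u)$ to that weight. We thus obtain a set $S$ for which $3M-\mathrm{cut}(S)$ is at most the cost. The maximum cut is at least $M/2$, so this is an L-reduction.

A weight $t$ can be replaced by $t$ disjoint two-edge paths of unit weight, so the bound also holds for $\mathsf{minAC}$.

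**Lower bound for a separator.** Take a Multicut instance with demands $(s_i,t_i)$, and make its edges the candidates. For each demand, add a copy $C_i$ over $Z$ with $a_i=s_i$ and $b_i=t_i$. By Definition 2, a partition of the graph's vertices gives a consistent quotient exactly when it separates all demands. So the two instances have the same solutions and costs.

Given a fractional multicut, take its shortest-path metric truncated at 1, and put each remaining vertex at distance 1 from all others. Pairs of total length below 1 then merge only graph vertices and connect no demand. So this metric is feasible for the distance LP. The $\Omega(\log n)$ gap of Multicut carries over, because the construction has polynomial size. ∎

*Proof of Theorem 2.* **Acyclic constraints.** The translation of Lemma 1 preserves acyclicity. Suppose $(C,a,b,Z)$ is a separator, and fix a match of an acyclic query in $C/(a{=}b)$. We lift the match to copies of $C$ over $Z$, one atom at a time, going outward from a root atom in each component.

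Each atom is lifted to a preimage of its fact in some copy. If the variable that it shares with its parent is not matched to the merged vertex, use the parent's copy. Otherwise use a new copy, and identify the end that the atom uses with the end that its parent uses.

Each new copy is attached by only one end, so the identifications are loop-free. Distinct values have distinct lifts, so the inequalities still hold. We have found an inconsistent loop-free gluing, a contradiction.

**The converse.** Here $\Delta$ has no inequalities, since it is admissible and uses no fixed positions. Replace each body by its core and remove redundant DCs, so that no body has a homomorphism to another.

Suppose a remaining body $W$ has an incidence cycle through a variable $w$. Obtain $C$ from $W$ by replacing one occurrence of $w$ on the cycle by $b$, and all its other occurrences by $a$. Then $C/(a{=}b)=W$ is inconsistent.

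Let $Q$ be a loop-free gluing of disjoint copies of $C$. It projects onto $W$. If $Q$ were inconsistent, some body would map to $Q$ and hence to $W$, so that body would be $W$. Since $W$ is a core, we could choose the map $W\to Q$ so that its composite with the projection is the identity.

Consecutive atoms of the cycle, read from $w$ back to $w$, share a variable other than $w$. So they would all map into a single copy $C_i$. The two occurrences of $w$ would then force $a_i\sim b_i$, which is impossible. Hence $(C,a,b,\emptyset)$ is a separator, contrary to the hypothesis. All remaining bodies are therefore acyclic. ∎
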